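# The Price of Nonregularity — Thresholds for Root-$n$ Inference of the Optimal Value in Trials with Many Strata and a Small Effect Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$n$ confidence intervals (CIs) for the mean outcome under an optimal treatment regime (OTR) are available even when the OTR is not unique. Methods such as the subagging procedure of Shi, Lu and Song (2020) need an estimated regime with regret $o(n^{-1/2})$, in regular and nonregular cases alike. We determine how far this requirement can be lowered in one example. It is a randomized trial with order $n/\log n$ equally likely strata, where every nonzero treatment effect has size at least a known small constant $\gamma$. The number of strata is indexed by a parameter $\kappa$. Under standard normal errors, $\kappa$ is the exponent of the minimax regret as $\gamma\to0$, whether or not ties are allowed.

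Under the same errors and in the same limit, we find the exact minimax exponent for the optimal value. It solves an obstacle problem for subharmonic functions. The threshold for uniform root-$n$ inference is not $\kappa=1/2$. It lies in $[1/8,\,0.17]$ without ties and in $(0.189,\,2/\pi^2]$ with ties. Below the latter threshold, ties cost a power of $n$. Above it, for small $\gamma$, we construct a uniformly valid CI that is asymptotically shorter than the oracle CI whenever ties have nonvanishing probability. This construction allows any fixed error distribution with variance in $(0,1]$.

**Keywords:** optimal value function; nonregularity; margin condition; minimax lower bound; obstacle problem

## 1. Introduction

A treatment regime assigns a treatment to each patient according to that patient's covariates. The mean outcome under an OTR, called the optimal value, measures how much precision medicine can achieve in a population. Inference for it is delicate in the nonregular cases, where the two treatments are tied for a positive fraction of patients. There, no regular estimator exists (Hirano and Porter, 2012).

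Several methods nevertheless give root-$n$ CIs. Luedtke and van der Laan (2016) evaluate a sequence of regimes fitted online. Shi, Lu and Song (2020), hereafter SLS, aggregate regimes fitted on subsamples and obtain a CI that can be shorter than that of an oracle who knows an OTR. Xu and Guo (2025) lower the variance further by adaptive smoothing. Whitehouse et al. (2026) use softmax smoothing to avoid repeated fitting.

Condition (A4) of SLS asks for a regime with regret $O(n^{-\kappa^*})$ for some $\kappa^*>1/2$. The two-sided online CI also needs regret $o_p(n^{-1/2})$, and the conditions of Whitehouse et al. imply it. Such rates are usually derived from a margin condition, which restricts small nonzero effects and leaves exact ties unrestricted. This raises two questions. Is the exponent $1/2$ needed? And are ties really free once a margin condition holds?

In this paper, we give an example in which both answers are negative. The number of strata grows with $n$, and the margin condition (A5) of SLS holds with fixed constants and every exponent. For a sufficiently small effect gap, we prove that:

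- The asymptotic linearity, nominal coverage and beyond-oracle length obtained by SLS remain attainable for every regret exponent $\kappa>2/\pi^2\approx0.203$.
- Under normal errors, no method is uniformly root-$n$ consistent when ties are allowed and $\kappa\le0.189$.
- Without ties, uniform root-$n$ inference is possible for every $\kappa>0.17$.

We are not aware of an earlier result in which allowing ties, under an unchanged margin condition, changes the minimax exponent for the optimal value.

Our arguments draw on several earlier ideas. Kong, Brunskill and Valiant (2020) showed in a linear model that the optimal value can be easier to estimate than the regime. Estimating absolute values by approximation, with lower bounds from pairs of priors, goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) exploited a gap around zero to estimate support size. Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) obtained sharp exponents for other functionals from convex duality and complex analysis, and our lower bound uses their duality principle. Combining subharmonic envelopes with Hörmander's estimate is standard in complex analysis (see, e.g., Berman, 2009). Our contribution is to identify and analyze the extremal problem for the optimal value, and to turn its solution into a CI.

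Section 2 introduces the model, the thresholds and the CI. Section 3 gives the lower bound and the comparisons. Section 4 discusses the scope of the results. Proofs are collected in the appendix.

## 2. Point Treatment Study with Many Strata

### 2.1. Model and Optimal Value Function

Fix known constants $\kappa>0$ and $0<\gamma<1$, and put

$$N=\left\lfloor\frac{\gamma^2n}{8\kappa\log n}\right\rfloor,\qquad m=\frac nN\sim\frac{8\kappa\log n}{\gamma^2}.$$

We observe $n$ i.i.d. copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$. Let $\tau(j)=h(1,j)-h(0,j)$ be the contrast of the conditional mean function $h$, and define

$$\Theta_{\rm reg}=(-\infty,-1]\cup[1,\infty),\qquad \Theta_{\rm non}=\Theta_{\rm reg}\cup\{0\}.$$

The symbol $\Theta$ stands for either set. We assume the following.

**(B1)** $X$ is uniform on $\{1,\dots,N\}$, and $A\sim\mathrm{Ber}(1/2)$ is independent of $X$.

**(B2)** $Y=h(A,X)+e$. The error $e$ is independent of $(X,A)$ and has a fixed, unknown distribution with mean zero and variance $\sigma_0^2\in(0,1]$.

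**(B3)** $h\in\mathcal H_\Theta=\{h:|h|\le1,\ \tau(j)/\gamma\in\Theta\text{ for all }j\}$.

Both classes satisfy $\Pr\{0<|\tau(X)|<\gamma\}=0$. They differ only in whether $\nu_0=\Pr\{\tau(X)=0\}$ may be positive. A regime $d$ has value $V(d)=\mathrm E\,h(d(X),X)$, and the optimal value is

$$V_0=\frac1{2N}\sum_{j=1}^N\{h(0,j)+h(1,j)+|\tau(j)|\}.$$

### 2.2. The Difficulty of Estimating the OTR

The following lemma explains the parameter $\kappa$.

**Lemma 1** *Assume (B1)–(B3) with $e\sim N(0,1)$. For every $\kappa,\varepsilon>0$ there is $\gamma_0>0$ such that, for each fixed $\gamma\le\gamma_0$, either $\Theta$ and all large $n$,*

$$n^{-\kappa-\varepsilon}\le\inf_{\widehat d}\sup_{h\in\mathcal H_\Theta}\mathrm E\{V_0-V(\widehat d)\}\le n^{-\kappa+\varepsilon}.$$

Thus, when $\kappa<1/2$ and $\gamma$ is small, no learner satisfies (A4) of SLS uniformly over either class.

### 2.3. Two Thresholds

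Write $z=x+\mathrm iy\in\mathbb C$ and $\delta(x)=\operatorname{dist}(x,\Theta)$. Define the obstacle

$$Q(z)=\tfrac12+\kappa\operatorname{dist}(z,\Theta)^2=\tfrac12+\kappa y^2+\kappa\delta(x)^2.$$

Call a subharmonic function $u$ on $\mathbb C$ *admissible* if $u\le Q$ everywhere and $u\le0$ on $\Theta_{\rm reg}$. Set

$$\rho_\Theta(\kappa)=\sup\{u(x):x\in\mathbb R,\ u\text{ admissible}\}. \tag{1}$$

We write $\rho_{\rm reg}$ and $\rho_{\rm non}$ for the two cases, and $\rho$ when the case is clear. In the proofs, the constraint $u\le0$ controls the bias of an estimator and the obstacle controls its variance. Ties lower the obstacle because the variance must also be controlled at $\tau=0$.

**Theorem 2** *Each $\rho_\Theta$ is positive, continuous and nondecreasing, and $\rho_\Theta(\kappa)=1/2$ has a unique solution $\kappa_\Theta$. These solutions satisfy*

$$\frac18\le\kappa_{\rm reg}\le0.17,\qquad 0.189<\kappa_{\rm non}\le\frac2{\pi^2}.$$

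*Moreover, $\rho_{\rm non}(\kappa)<\rho_{\rm reg}(\kappa)$ for all $\kappa\le\kappa_{\rm non}$, and*

$$\sqrt{2\kappa(1-2\kappa)}\le\rho_\Theta(\kappa)\le\sqrt{2\kappa}\qquad\text{for }0<\kappa<1/2. \tag{2}$$

### 2.4. Confidence Interval for the Optimal Value Function

For $t>0$ and $\theta\in\mathbb R$, let

$$\|q\|_{t,\theta}^2=\frac t\pi\int_{\mathbb C}|q(z)|^2e^{-t|z-\theta|^2}\,dx\,dy.$$

When $q$ is entire, orthogonality of the powers of $z-\theta$ gives

$$\|q\|_{t,\theta}^2=\sum_{k\ge0}\frac{|q^{(k)}(\theta)|^2}{k!\,t^k}. \tag{3}$$

Throughout, $\operatorname{sgn}(0)=0$.

**Lemma 3** *Fix $\Theta$ and $\kappa,R,\eta>0$. There is $C$ such that, for every large $\ell$, some real polynomial $p$ of degree at most $C\ell$ has the following property. For all $\theta\in\Theta\cap[-R,R]$, the polynomial $q_\theta(z)=p(z)-\operatorname{sgn}(\theta)z$ satisfies*

$$|q_\theta(\theta)|\le e^{-(\rho-\eta)\ell},\qquad \|q_\theta\|_{2\kappa\ell,\theta}\le e^{(1/2-\rho+\eta)\ell}. \tag{4}$$

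The constraints (4) are convex in the coefficients of $p$, and any solution will do. Choose an integer $L\ge4$ and set

$$\eta=1/L,\qquad R=33\sqrt{L/\kappa},\qquad \ell=(1-3\eta)\log n.$$

Let $p(z)=\sum_{k=0}^Kp_kz^k$ be given by Lemma 3. Denote by $n_{aj}$ and $\bar Y_{aj}$ the sample size and mean outcome in arm $a$ of stratum $j$, and put $n_j=n_{0j}+n_{1j}$. Define

$$\mathcal E=\{|n_{aj}-m/2|\le\eta m/2\text{ for all }a,j\}.$$

If $\mathcal E$ fails, set $\widehat V=0$ and $\widehat\sigma=1$. Otherwise proceed as follows.

**Step 1.** In stratum $j$, form $M_j=L\lfloor\min(n_{0j},n_{1j})/L\rfloor$ disjoint treated–control pairs without looking at the outcomes. Divide each outcome difference by $\gamma$, and split these scaled differences into $L$ equal folds.

**Step 2.** For each fold $l$, let $\widetilde\theta_{jl}$ be the median of the means of $\lceil32\log n\rceil$ disjoint blocks from that fold, of equal and maximal size.

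**Step 3.** Let $D_1,\dots,D_M$ be the scaled differences in stratum $j$ outside fold $l$. Put $S_k(D)=\binom Mk^{-1}\sum_{|I|=k}\prod_{i\in I}D_i$ and

$$T_{jl}=\begin{cases}\sum_{k=0}^Kp_kS_k(D),&|\widetilde\theta_{jl}|\le R/2,\\[2pt] \operatorname{sgn}(\widetilde\theta_{jl})\,S_1(D),&\text{otherwise.}\end{cases}$$

**Step 4.** Let $\widehat V$ be the truncation to $[-2,2]$ of

$$\sum_{j=1}^N\frac{n_j}{2n}\Big(\bar Y_{0j}+\bar Y_{1j}+\frac\gamma L\sum_{l=1}^LT_{jl}\Big).$$

**Step 5.** Let $\widehat v$ be the empirical variance over $j$ of $\max_a\bar Y_{aj}$. Let $\widehat\nu_0$ be the fraction of strata with $|\bar Y_{1j}-\bar Y_{0j}|<\gamma/2$. Put

$$\widehat\sigma^2=\widehat v+\frac{2-\widehat\nu_0}{n}\sum_i(Y_i-\bar Y_{A_iX_i})^2,$$

and report $\widehat V\pm z_{\alpha/2}\widehat\sigma/\sqrt n$.

The augmented inverse propensity weighted score of the OTR that splits ties evenly is

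$$\psi_i=\max_ah(a,X_i)+\{1+(2A_i-1)\operatorname{sgn}\tau(X_i)\}e_i.$$

Its mean is $V_0$ and its variance is

$$\sigma_h^2=\operatorname{Var}\{\max_ah(a,X)\}+\sigma_0^2(2-\nu_0). \tag{5}$$

**Theorem 4** *Assume (B1)–(B3). For every $\kappa,\varepsilon>0$ there are $L$ and $\gamma_0>0$ such that, for each fixed $\gamma\le\gamma_0$,*

$$\sup_{h\in\mathcal H_\Theta}\mathrm E|\widehat V-V_0|=O\big(n^{-1/2}+n^{-\rho_\Theta(\kappa)+\varepsilon}\big).$$

*If $\kappa>\kappa_\Theta$ and $\varepsilon<\rho_\Theta(\kappa)-1/2$, then, uniformly over $\mathcal H_\Theta$,*

$$\widehat V=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}),\qquad \widehat\sigma^2=\sigma_h^2+o_p(1),\qquad \frac{\sqrt n(\widehat V-V_0)}{\widehat\sigma}\xrightarrow{d}N(0,1).$$

## 3. Asymptotic Optimality

### 3.1. Lower Bound

**Theorem 5** *Assume (B1)–(B3) with $e\sim N(0,1)$, and let $\kappa<\kappa_\Theta$. For every $\varepsilon>0$ there is $\gamma_0>0$ such that, for each fixed $\gamma\le\gamma_0$,*

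$$\liminf_n\ \inf_{\widetilde V}\ \sup_{h\in\mathcal H_\Theta}\Pr\big\{|\widetilde V-V_0|\ge n^{-\rho_\Theta(\kappa)-\varepsilon}\big\}\ge\frac12,$$

*where the infimum is over all estimators. In addition, any CI with uniform asymptotic coverage at least $1-\alpha>1/2$ over $\mathcal H_\Theta$ has maximal expected length at least $n^{-\rho_\Theta(\kappa)-\varepsilon}$ for all large $n$.*

A lower bound of order $n^{-1/2}$ always holds under normal errors, by comparing $h$ with $h+n^{-1/2}$. Hence, as $\gamma\to0$, the minimax exponent for $V_0$ is exactly $\min\{\rho_\Theta(\kappa),1/2\}$.

### 3.2. Comparison between the Regular and Nonregular Cases

By Theorem 2, this exponent is strictly smaller with ties than without them for every $\kappa<\kappa_{\rm non}$. Theorems 2, 4 and 5 give the following explicit instance.

**Corollary 6** *Assume (B1)–(B3) with $e\sim N(0,1)$ and $\kappa=0.18$. There is $c>0$ such that the following holds for each sufficiently small fixed $\gamma$. Over the regular class there is a CI of length $O_p(n^{-1/2})$ with uniform nominal asymptotic coverage. Over the nonregular class, every estimator has maximal mean absolute error at least $n^{-1/2+c}$ for all large $n$.*

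By Lemma 1, the two classes have the same limiting regret exponent. The loss is therefore specific to estimating the value.

### 3.3. Comparison with Subagging and the Oracle Method

With known nuisance functions, the complete subagging estimator has expectation $\mathrm EV(\widehat d)$, where $\widehat d$ is fitted on one subsample. By Lemma 1, its maximal bias is at least $n^{-\kappa-\varepsilon}$, whatever the learner and the subsample size. By (2), the optimal exponent is about $\sqrt{2\kappa}$ when $\kappa$ is small.

The score of any deterministic OTR has variance $\operatorname{Var}\{\max_ah(a,X)\}+2\sigma_0^2$, which exceeds (5) by $\sigma_0^2\nu_0$. This is the gain that SLS obtain when their learner breaks ties evenly. Theorem 4 retains all of it for every $\kappa>\kappa_{\rm non}$.

Since $n\sim8\kappa\gamma^{-2}N\log N$, the thresholds translate into the sample sizes in Table 1.

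| Goal | Critical $n$, in units of $\gamma^{-2}N\log N$ |
|---|---|
| Regret $o(n^{-1/2})$, with or without ties | $4$ |
| Root-$n$ inference with ties | between $1.51$ and $1.63$ |
| Root-$n$ inference without ties | between $1$ and $1.36$ |

Table 1: Critical sample sizes under standard normal errors, as $\gamma\to0$.

## 4. Discussion

Our model changes with $n$, and our guarantees are uniform over it. The lower bound is thus compatible with the fixed-distribution theorems of SLS. It shows that even the strongest margin condition does not remove the cost of ties.

The exponents are exact only as $\gamma\to0$, although the separation in Corollary 6 holds at fixed $\gamma$. The procedure uses the gap and an upper bound on the error variance. The thresholds are characterized by (1) and bracketed by Theorem 2, but we have no closed forms for them. We also leave open whether root-$n$ inference is possible at $\kappa=\kappa_\Theta$ itself.

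## Appendix A. Proofs

We use standard facts on subharmonic functions (Ransford, 1995), in particular the following two.

- The upper semicontinuous regularization of the supremum of a family that is locally uniformly bounded above is subharmonic. A decreasing limit of subharmonic functions on $\mathbb C$ is subharmonic or identically $-\infty$.
- A subharmonic function that is bounded above on an open subset of a strip, and has upper limit at most zero at every finite boundary point, is nonpositive.

### A.1. Proof of Lemma 1

Fix $\eta\in(0,1/4]$. If $\gamma$ is small in terms of $\kappa$ and $\eta$, Chernoff's inequality gives, for large $n$,

$$\Pr(\mathcal E^c)\le4N\exp(-\eta^2m/6)\le n^{-\kappa-2}. \tag{6}$$

Given a design $(X_i,A_i)_{i\le n}$ in $\mathcal E$, the regime $\mathbb I(\bar Y_{1j}>\bar Y_{0j})$ errs in an untied stratum with probability at most $\exp\{-(1-\eta)\gamma^2m/8\}\le n^{-(1-\eta)\kappa}$. Since $|\tau|\le2$, the upper bound follows by taking $\eta$ small.

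For the lower bound, consider the submodel $h(a,j)=(2a-1)\gamma\theta_j/2$. Given the design, the statistics

$$Z_j=\frac2{\gamma n_j}\sum_{i:X_i=j}(2A_i-1)Y_i\sim N\Big(\theta_j,\frac4{\gamma^2n_j}\Big) \tag{7}$$

are independent and sufficient. Let the $\theta_j$ be independent uniform signs. On $\mathcal E$, the Bayes error probability in each stratum is $\Phi(-\gamma\sqrt{n_j}/2)\ge n^{-(1+2\eta)\kappa}$ for large $n$. Each error costs $\gamma/N$, which gives the lower bound. ∎

### A.2. Proof of Theorem 2

The proof has six steps. The first two establish the general properties of $\rho_\Theta$. The next three bound the thresholds, and the last compares the two exponents.

**Step 1: The largest admissible function.** Let $g(z)=\operatorname{Re}\sqrt{1-z^2}\ge0$. This function is continuous, vanishes on $\Theta_{\rm reg}$, and is positive and harmonic elsewhere. Hence it is subharmonic.

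Writing $\sqrt{1-z^2}=g+\mathrm ik$ gives $g^2-k^2=1-x^2+y^2$ and $gk=-xy$. Off $\Theta_{\rm reg}$, it follows that

$$y^2=g^2-1+\frac{x^2}{g^2+x^2}. \tag{8}$$

Thus $y^2\le g^2\le1+y^2$ and $g^2\ge1-x^2+y^2$. In particular, $\operatorname{dist}(z,\Theta)\le g(z)$.

An admissible $u$ is therefore at most $1$ where $g=(2\kappa)^{-1/2}$, and at most $0$ where $g=0$. The maximum principle yields

$$u\le\sqrt{2\kappa}\,g\qquad\text{on }\{g\le(2\kappa)^{-1/2}\}. \tag{9}$$

Since $g\le1$ on $\mathbb R$, this proves the upper bound in (2). For $\kappa<1/2$, the arithmetic–geometric mean inequality gives

$$\sqrt{2\kappa(1-2\kappa)}\,g\le(\tfrac12-\kappa)+\kappa(1+y^2)\le Q.$$

The left side is thus admissible, which proves the lower bound in (2). Clearly $\rho_\Theta$ is nondecreasing, so it is positive for all $\kappa$.

Let $U$ be the regularized supremum of all admissible functions. By (9) and the continuity of $Q$, it is itself admissible. It is symmetric about both axes, and $\kappa y^2\le U\le Q$. By upper semicontinuity, $U(x_0)=\rho$ for some $x_0\in[0,1)$.

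We next show that

$$U(x+\mathrm iy)\ge U(x)+\kappa y^2. \tag{10}$$

For $c>0$, let $\widetilde U(x+\mathrm iy)=U\{x+\mathrm i(2c-y)\}+4\kappa c(y-c)$. This function is subharmonic, is at most $Q$, and equals $U$ on the line $y=c$. Replace $U$ by $\max(U,\widetilde U)$ above that line. The result dominates $U$ and equals it on the line, so it satisfies the submean inequality there and is admissible. Maximality gives $\widetilde U\le U$ for $y>c$. Taking $y=2c$ and using symmetry proves (10).

**Step 2: Continuity and uniqueness.** Let $\kappa'>\kappa$. If $u$ is admissible for $\kappa'$, then $(\kappa/\kappa')u$ is admissible for $\kappa$. Hence $\rho(\kappa)\le\rho(\kappa')\le(\kappa'/\kappa)\rho(\kappa)$, and $\rho$ is continuous. By (2), it takes the value $1/2$ somewhere in $[1/8,1/4]$.

Suppose $\rho(\kappa)=1/2$. We show that $\rho(\kappa')>1/2$. Define

$$\phi_{\rm reg}(x)=\frac4{\pi^2}\cos^2\frac{\pi x}2,\qquad \phi_{\rm non}(x)=\frac1{\pi^2}\sin^2(\pi x)$$

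on $[-1,1]$, and extend both by zero. Each $\phi_\Theta$ is $C^1$, is positive off $\Theta$, and satisfies $\phi_\Theta\le\delta^2$ and $\phi_\Theta''\ge-2$ almost everywhere. Therefore $U+(\kappa'-\kappa)\{y^2+\phi_\Theta(x)\}$ is admissible for $\kappa'$. This settles the case $x_0\notin\Theta$.

In the remaining case, $\Theta=\Theta_{\rm non}$ and $x_0=0$. Then (10) and $U\le Q$ give $U(\mathrm iy)=1/2+\kappa y^2$. Write $\kappa'=(1+c)^2\kappa$ with $c>0$, and define

$$u(z)=\begin{cases}U\{z-c\operatorname{sgn}(x)\},&|x|\ge c,\\[2pt] \frac12+\kappa y^2+\kappa(c/\pi)^2\sin^2(\pi x/c),&|x|\le c.\end{cases}$$

On each line $x=\pm c$ the two adjacent pieces agree, and each extends to a subharmonic function symmetric about that line. A small circle mean of $u$ centered on the line is the average of their circle means. Hence $u$ is subharmonic.

Also $u\le\frac12+\kappa\operatorname{dist}\{z,(1+c)\Theta\}^2$, and $u\le0$ on $(1+c)\Theta_{\rm reg}$. Thus $u\{(1+c)z\}$ is admissible for $\kappa'$. Since $u(c/2)>1/2$, uniqueness follows.

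**Step 3: $\kappa_{\rm reg}\le0.17$.** Put $\bar x=\min(|x|,1)$. Off $\Theta_{\rm reg}$, we have

$$\operatorname{dist}(z,\Theta_{\rm reg})^2\ge g^2-1+\frac{\bar x^2}{g^2+1}+(1-\bar x)^2\ge g^2-1+\frac1{g^2+2}\ge\frac{77g^2-53}{81}.$$

The three inequalities use (8), the Cauchy–Schwarz inequality, and the tangent to $s\mapsto1/s$ at $9/2$. The quadratic $1-g+0.34(77g^2-53)/81$ has negative discriminant. Hence $g/2$ is admissible for $\kappa=0.17$, and it equals $1/2$ at the origin.

**Step 4: $\kappa_{\rm non}\le\kappa_1:=2/\pi^2$.** Let

$$\Gamma=\{s\tanh s+\mathrm i(\pi/2)\tanh s:s\in\mathbb R\},$$

and let $\Omega$ be the part of the strip $|y|<\pi/2$ to the right of $\Gamma$.

Consider $z=w\cot w$ on the half-strip $0<\operatorname{Re}w<\pi/2$, $\operatorname{Im}w<0$. The sides $w=-\mathrm is$, $w\in[0,\pi/2]$ and $w=\pi/2-\mathrm is$ are mapped bijectively onto $[1,\infty)$, $[0,1]$ and the upper half of $\Gamma$. At infinity, $z=\mathrm iw+o(1)$. By the argument principle and reflection, the full strip $0<\operatorname{Re}w<\pi/2$ is mapped conformally onto $\Omega\setminus[1,\infty)$.

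On this domain, define the bounded harmonic function

$$u_1(z)=\frac1\pi\operatorname{Re}(w+\cot w-w\cot^2w).$$

The derivative of the expression in parentheses is $-2\cot w\,(dz/dw)$. Therefore

$$\partial_xu_1-\mathrm i\,\partial_yu_1=-\frac2\pi\cot w. \tag{11}$$

On the slit, $w$ is imaginary and $u_1=0$. On $\Gamma$, we have $\cot w=\mathrm i\tanh s$. There $u_1=\frac12+\kappa_1y^2$, and its gradient is $(0,2\kappa_1y)$.

Extend $u_1$ evenly to $-\Omega$, and set it equal to $\frac12+\kappa_1y^2$ outside $\Omega\cup(-\Omega)$. Off $\Theta_{\rm reg}$ the extension is $C^1$ with nonnegative distributional Laplacian. It is nonnegative by the minimum principle and vanishes on $\Theta_{\rm reg}$. So it is subharmonic on $\mathbb C$.

Finally, $\operatorname{Re}\cot w\ge0$ in the strip, so (11) gives $\partial_xu_1\le0$ in $\Omega$. Integrating horizontally from $\Gamma$ yields $u_1\le\frac12+\kappa_1y^2$. Hence $u_1$ is admissible for $\kappa_1$, and $u_1(0)=1/2$.

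**Step 5: $\kappa_{\rm non}>0.189$.** Take $\Theta=\Theta_{\rm non}$ and $\kappa=0.189$. Use coordinates $w=\pi/2-r-\mathrm is$ on $\Omega\setminus[1,\infty)$, and put $f(s)=\delta(s\tanh s)^2$. Let $P(r,s)$ be the bounded harmonic function equal to $f$ on $r=0$ and to zero on $r=\pi/2$. Then

$$H=\frac\kappa{\kappa_1}u_1+\frac12\Big(1-\frac\kappa{\kappa_1}\Big)\Big(1-\frac{2r}\pi\Big)+\kappa P$$

is bounded and harmonic, equals $Q$ on $\Gamma$, and vanishes on the slit. Thus $U\le H$ in $\Omega$. The Poisson formula for the strip gives

$$P(r,0)=\frac1\pi\int_{\mathbb R}\frac{f(s)\sin2r}{\cosh2s-\cos2r}\,ds\le\frac{2r}\pi J,\qquad J=\int_0^\infty\frac{f(s)}{\sinh^2s}\,ds.$$

We bound $J$ by splitting the integral at $0.8$. Since $\delta(x)\le|x|$, the integrand is at most $s^2/\cosh^2s\le s^2/(1+s^2)$. The function $s\tanh s$ reaches $1$ at some $s_*<1.2$, where its derivative attains its maximum value $s_*$. Hence $\delta(s\tanh s)\le1.2(1.2-s)_+$ for $s\ge0$. Using $\sinh^2(0.8)>0.78$, we obtain

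$$J\le0.8-\arctan0.8+\frac{1.44\,(0.4)^3}{3\,(0.78)}<0.165.$$

Since $u_1\le1/2$ on the real axis, on the segment $s=0$ we have

$$H\le\frac12-\frac r\pi\Big\{1-\kappa\Big(\frac{\pi^2}2+2J\Big)\Big\}. \tag{12}$$

The quantity in braces is positive. So $U(x)<1/2$ for every real $x\ne0$.

It remains to treat the origin. There $f$ is real analytic and $dz/dw\ne0$, so $H$ extends smoothly across $\Gamma$. By (12) and symmetry in $y$, we have $H=\frac12-cx+O(|z|^2)$ for some $c>0$. Outside $\Omega\cup(-\Omega)$ and near zero, $|x|=O(y^2)$ and $U\le\frac12+\kappa|z|^2$. Therefore $U\le\frac12-c|x|+O(|z|^2)$ in a full neighborhood of zero. Averaging over a small circle gives $U(0)<1/2$. As the supremum in (1) is attained, $\rho_{\rm non}(0.189)<1/2$.

**Step 6: Strict inequality.** Clearly $U_{\rm non}\le U_{\rm reg}$. Suppose that $\rho_{\rm non}(\kappa)=\rho_{\rm reg}(\kappa)\le1/2$.

Then $U_{\rm reg}<Q_{\rm reg}$ on $(-1,1)$. The same holds on the imaginary axis, because the mean of $Q_{\rm reg}$ over a small circle of radius $r$ about $\mathrm iy$ is $Q_{\rm reg}(\mathrm iy)+\kappa(r^2-4r/\pi)$. By maximality and harmonic replacement on small discs, $U_{\rm reg}$ is harmonic on the open set $\{U_{\rm reg}<Q_{\rm reg}\}\setminus\Theta_{\rm reg}$.

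One component of this set contains both $(-1,1)$ and the imaginary axis. On it, $U_{\rm non}-U_{\rm reg}$ is subharmonic and nonpositive, and it vanishes at the real maximizer of $U_{\rm non}$. It therefore vanishes identically. Consequently $U_{\rm reg}(\mathrm iy)\le\frac12+\kappa y^2$ for all $y$.

However, consider

$$u=\kappa y^2+\tfrac12\{1+\kappa\phi_{\rm reg}(x)\}\sin^2(cy).$$

Its Laplacian is at least $\kappa-c^2(1+\kappa)$, so for small $c>0$ it is admissible in the regular case. It exceeds $\frac12+\kappa y^2$ at $z=\mathrm i\pi/(2c)$, a contradiction. ∎

### A.3. Proof of Lemma 3

We use Theorem 4.4.2 of Hörmander (1990) in the following form. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with

$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

We first construct an entire function satisfying (4), and then truncate it. Fix a small $\xi\in(0,1)$, and put $t=2\kappa\ell$ and $\lambda=(1-\xi)\ell$. Constants $C$ may depend on $\kappa,R,\xi$ but not on $\ell$.

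**Step 1: Construction.** Let $u$ be the convolution of $U$ with a radial mollifier of small radius. Then $u$ is subharmonic, $U\le u\le Q+\xi$, and $u\le\xi$ near $\Theta_{\rm reg}\cap[-R,R]$. Since $U-\kappa y^2$ is bounded, $u-\kappa y^2$ is Lipschitz. By (10), we can choose $0<r\le\min\{\xi,(1-x_0)/2\}$ such that

$$u\ge\rho-\xi+\kappa y^2\quad\text{when }\big||x|-x_0\big|\le r,$$

and such that $u\le\xi$ within distance $r$ of $\Theta_{\rm reg}\cap[-R,R]$.

Let $\chi(x)$ be a mollification of $\operatorname{sgn}(x)\mathbb I(|x|>x_0)$ at radius $r$. Then $\bar\partial\chi$ is bounded and supported in the strips above. Hörmander's theorem with $\varphi=2\lambda u$ gives $v$ such that $\chi-v$ is entire and

$$\int|v|^2e^{-2\lambda u}(1+|z|^2)^{-2}\le Ce^{-2\lambda(\rho-\xi)}. \tag{13}$$

Set $F(z)=z(\chi-v)$.

**Step 2: Bias and norm.** We have $F(0)=0$. For $\theta\in\Theta_{\rm reg}\cap[-R,R]$, on the disc of radius $r$ about $\theta$ we have $\chi=\operatorname{sgn}\theta$ and $u\le\xi$. In particular $v$ is holomorphic there. The mean value inequality and (13) give

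$$\big|F(\theta)-|\theta|\big|\le Ce^{-\lambda(\rho-2\xi)}. \tag{14}$$

Now let $\theta\in\Theta\cap[-R,R]$. From $u\le Q+\xi$ we get

$$2\lambda u\le\lambda(1+2\xi)+(1-\xi)t|z-\theta|^2.$$

The remaining factor $e^{-\xi t|z-\theta|^2}$ absorbs $|z|^2(1+|z|^2)^2$. So (13) implies

$$\|zv\|_{t,\theta}^2\le Ct\,e^{\lambda(1-2\rho+4\xi)}. \tag{15}$$

The function $\chi-\operatorname{sgn}\theta$ vanishes where $|z-\theta|<\delta(x_0)-\xi$. Moreover, $\kappa\delta(x_0)^2\ge\rho-1/2$, since $U(x_0)\le Q(x_0)$. Hence

$$\|z(\chi-\operatorname{sgn}\theta)\|_{t,\theta}^2\le Ce^{-t\{\delta(x_0)-\xi\}_+^2}\le Ce^{\ell(1-2\rho+4\kappa\xi)}. \tag{16}$$

For small $\xi$ and large $\ell$, (14)–(16) show that $F$ satisfies (4) with $\eta/2$ in place of $\eta$.

**Step 3: Truncation.** Put $t_1=(1-\xi/2)t$ and $t_2=(1-\xi/4)t$. Since $2\lambda u\le C\ell+(1-\xi)t|z|^2$, inequality (13) gives $\|F\|_{t_1,0}\le e^{C\ell}$. Let $F_{>K}$ be the tail of the Taylor series of $F$ at zero beyond degree $K$. By (3),

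$$\|F_{>K}\|_{t_2,0}\le(t_1/t_2)^{K/2}e^{C\ell}.$$

For $|\theta|\le R$ we have $t|z-\theta|^2\ge t_2|z|^2-C\ell$. Therefore

$$|F_{>K}(\theta)|\le\|F_{>K}\|_{t,\theta}\le(t_1/t_2)^{K/2}e^{C\ell}.$$

This is at most $e^{-\rho\ell}$ once $K$ is a sufficiently large multiple of $\ell$. So $F-F_{>K}$ satisfies (4). Taking real parts of its coefficients preserves (4), by (3). ∎

### A.4. Proof of Theorem 4

Choose $L$ so that $(1-3\eta)(\rho-\eta)\ge\rho-\varepsilon$. This fixes $R$ and the constant in $K\le C\log n$, neither of which depends on $\gamma$. For small $\gamma$ and large $n$, (6) holds and $K+L\le\eta m/2$. On $\mathcal E$, the number $M$ in Step 3 of the procedure then satisfies

$$\gamma^2(M-K)/2\ge(1-3\eta)\gamma^2m/4\ge2\kappa\ell. \tag{17}$$

Given the design, the scaled differences in stratum $j$ are i.i.d. with mean $\theta_j=\tau(j)/\gamma$ and variance at most $2/\gamma^2$. All bounds below are uniform over $\mathcal H_\Theta$.

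**Step 1: The pilot estimates.** On $\mathcal E$, for small $\gamma$ and large $n$, each block contains at least $\kappa/(33L\gamma^2)$ differences. Its mean has variance at most $66L/\kappa\le R^2/16$. It is thus within $R/2$ of $\theta_j$ with probability at least $3/4$. Hoeffding's inequality gives

$$\Pr(|\widetilde\theta_{jl}-\theta_j|>R/2\mid\text{design})\le n^{-4}.$$

Call a pilot accurate if its error is at most $R/2$. Outside an event of probability $O(n^{-2})$, $\mathcal E$ holds and all pilots are accurate.

**Step 2: The nonlinear remainder.** Put $r_{jl}=T_{jl}-\operatorname{sgn}(\theta_j)S_1(D)$, and suppose the pilot is accurate. If $|\widetilde\theta_{jl}|>R/2$, its sign is correct and $r_{jl}=0$. Otherwise $|\theta_j|\le R$, and expanding each product about $\theta_j$ gives

$$r_{jl}=\sum_{k=0}^K\frac{q_{\theta_j}^{(k)}(\theta_j)}{k!}\,S_k(D-\theta_j).$$

This is the decomposition of Hoeffding (1948). Its terms are orthogonal, and by (17),

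$$\mathrm ES_k(D-\theta_j)^2\le\binom Mk^{-1}\Big(\frac2{\gamma^2}\Big)^k\le\frac{k!}{(2\kappa\ell)^k}.$$

Hence $r_{jl}$ has conditional mean $q_{\theta_j}(\theta_j)$ and conditional second moment at most $\|q_{\theta_j}\|^2_{2\kappa\ell,\theta_j}$.

Fix $l$. Condition on a design in $\mathcal E$ and on fold $l$ of every stratum, with those pilots accurate. The $r_{jl}$ are then independent across $j$. Since $\sum_j(n_j/n)^2\le2/N$ and $e^\ell\le N$ for large $n$, (4) gives

$$\mathrm E\Big(\sum_j\frac{n_j}nr_{jl}\Big)^2\le e^{-2(\rho-\eta)\ell}\Big(1+\frac{2e^\ell}N\Big)\le3n^{-2(\rho-\varepsilon)}. \tag{18}$$

**Step 3: The linear part.** The average of $S_1(D)$ over the folds is the mean of all $M_j$ differences. So the untruncated estimator equals

$$\frac1n\sum_i\{\max_ah(a,X_i)+w_ie_i\}+\frac\gamma{2L}\sum_l\sum_j\frac{n_j}nr_{jl},$$

where, for a patient in arm $a$ of stratum $j$,

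$$w_i=\frac{n_j}{2n_{aj}}+\frac{n_j}{2M_j}(2a-1)\operatorname{sgn}(\theta_j)\,\mathbb I(i\text{ is paired}).$$

These weights are nonrandom given the design and are bounded on $\mathcal E$. Let $w_i^*$ be the coefficient of $e_i$ in $\psi_i$, and put $b_j=|n_{0j}-n_{1j}|+2L$. At most $b_j$ patients in stratum $j$ are unpaired, and the others satisfy $|w_i-w_i^*|\le Cb_j/m$. Therefore

$$\mathrm E\Big\{\mathbb I(\mathcal E)\sum_i(w_i-w_i^*)^2\Big\}\le C\sum_j\mathrm Eb_j\le CN(\sqrt m+2L)=o(n).$$

On $\mathcal E$, the linear part thus differs from $n^{-1}\sum_i\psi_i$ by $o(n^{-1/2})$ in $L_2$. Together with (18), this proves the risk bound, because truncation controls the exceptional event. It also proves the expansion when $\rho-\varepsilon>1/2$.

**Step 4: Studentization.** We have $|\psi_i|\le1+2|e_i|$ and $\sigma_h^2\ge\sigma_0^2$. So Lindeberg's condition holds uniformly.

Given a design in $\mathcal E$, each $\bar Y_{aj}$ has mean squared error $O(1/m)$. Hence $\widehat v$ is consistent. So is $\widehat\nu_0$, by Chebyshev's inequality and (B3). The mean squared residual equals $n^{-1}\sum_ie_i^2+O_p(N/n)$. Thus $\widehat\sigma^2=\sigma_h^2+o_p(1)$, and Slutsky's theorem finishes the proof. ∎

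### A.5. Proof of Theorem 5

Since $\kappa<\kappa_\Theta$, we can choose $b>\rho$ and $\eta\in(0,1/4]$ with

$$(1+2\eta)b<\min(1/2,\rho+\varepsilon). \tag{19}$$

We first rule out an accurate estimator within one stratum. Duality then supplies two priors, which we transfer to the trial.

For an integer $R\ge2$, let $\Pi_0$ be uniform on the grid $\Lambda_R=\Theta\cap[-R,R]\cap R^{-1}\mathbb Z$. Let $t=2\kappa\ell$ and let $\varphi_t$ be the $N(0,1/t)$ density. Write $p_\mu=\mu*\varphi_t$ for a signed measure $\mu$, and $p_0=p_{\Pi_0}$. For $f\in L_2(p_0)$, define the entire function

$$G_f(z)=\int f(s)\varphi_t(s-z)\,ds.$$

For real $\theta$, we have $\int|\varphi_t(s-z)|^2/\varphi_t(s-\theta)\,ds=e^{t|z-\theta|^2}$. The Cauchy–Schwarz inequality therefore gives

$$|G_f(z)|\le|\Lambda_R|^{1/2}\,\|f\|_{L_2(p_0)}\exp\{\kappa\ell\operatorname{dist}(z,\Lambda_R)^2\}. \tag{20}$$

**Step 1: One stratum.** We claim that, for some $R$ and all large $\ell$, no real $f$ satisfies

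$$\|f\|_{L_2(p_0)}\le e^{(1/2-b)\ell},\qquad \sup_{1\le|\theta|\le R}\big|G_f(\theta)-|\theta|\big|\le e^{-b\ell}. \tag{21}$$

Suppose otherwise. Then for each $R$ there are $\ell_R\ge R$ and a corresponding function $G_R$. Put $u_R=b+\ell_R^{-1}\log|G_R''|$. By (20) and Cauchy's estimate, these subharmonic functions are locally uniformly bounded above. Let $u$ be the decreasing limit, as $R\to\infty$, of the regularized suprema of $\{u_j:j\ge R\}$. Applying Cauchy's estimate on arbitrarily small discs shows that $u\le Q$.

Fix $x\ge1$. For large $R$, the function $b+\ell_R^{-1}\log|G_R(z)-z|$ is at most a constant on the unit disc about $x$. It is nonpositive on the part of $[1,\infty)$ in that disc. It is therefore bounded by a constant times the harmonic measure of the circle in the slit disc, which tends to zero as $z\to x$. Since $G_R''=(G_R-z)''$, Cauchy's estimate gives $u(x)\le0$. The same argument with $G_R+z$ handles $x\le-1$.

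Thus $u$ is admissible or identically $-\infty$, and $u\le\rho<b$ on $\mathbb R$. For a decreasing sequence of upper semicontinuous functions, the maxima over a compact set converge to the maximum of the limit. Hence $G_R''\to0$ uniformly on $[-2,2]$. But (21) gives $G_R(2)-G_R(1)\to1$ and $G_R(-1)-G_R(-2)\to-1$. This contradiction proves the claim.

**Step 2: Two priors.** Fix such an $R$. In the space of continuous functions on $\{1\le|\theta|\le R\}$, the function $|\theta|$ is at distance at least $e^{-b\ell}$ from the convex set $\{G_f:\|f\|_{L_2(p_0)}\le e^{(1/2-b)\ell}\}$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $\{1\le|\theta|\le R\}$, of total variation one, such that

$$\int|\theta|\,d\mu\ge e^{-b\ell}\big(1+e^{\ell/2}\|p_\mu/p_0\|_{L_2(p_0)}\big).$$

Divide $\mu$ by twice the factor in parentheses. The rescaled measure satisfies

$$|\mu|(\mathbb R)\le\tfrac12,\qquad |\mu(\mathbb R)|\le\|p_\mu/p_0\|_{L_2(p_0)}\le\tfrac12e^{-\ell/2},\qquad \int|\theta|\,d\mu\ge\tfrac12e^{-b\ell}.$$

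Let $\mu=\mu_+-\mu_-$ be its Jordan decomposition, and define

$$\Pi_\pm=\mu_\pm+\{1-\mu_\pm(\mathbb R)\}\Pi_0.$$

These are probability measures on $\Theta\cap[-R,R]$. They satisfy $\Pi_+-\Pi_-=\mu-\mu(\mathbb R)\Pi_0$ and $p_{\Pi_-}\ge p_0/2$. Since $b<1/2$, for large $\ell$ we obtain

$$\chi^2(p_{\Pi_+}\,\|\,p_{\Pi_-})\le e^{-\ell},\qquad \int|\theta|\,d(\Pi_+-\Pi_-)\ge\tfrac13e^{-b\ell}. \tag{22}$$

**Step 3: The trial.** Set $\ell=(1+2\eta)\log n$. Take $\gamma\le2/R$ small enough for (6). Draw the $\theta_j$ independently from $\Pi_+$ or from $\Pi_-$, and put $h(a,j)=(2a-1)\gamma\theta_j/2$. Then $h\in\mathcal H_\Theta$.

The design has the same law under both priors. On $\mathcal E$, for large $n$, each sufficient statistic in (7) has variance at least $1/t$. Adding independent normal noise cannot increase the $\chi^2$ divergence. By (22), the total variation distance between the two marginal laws of the data is at most

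$$\Pr(\mathcal E^c)+\{(1+e^{-\ell})^N-1\}^{1/2}=o(1).$$

In this submodel $V_0=\gamma\sum_j|\theta_j|/(2N)$. Its two prior means differ by some $\Delta\ge\gamma n^{-(1+2\eta)b}/6$. Its prior standard deviations are at most $N^{-1/2}$, which is $o(\Delta)$ by (19). Under each prior, $V_0$ is therefore within $\Delta/4$ of its mean with probability tending to one.

Any estimator defines a test by choosing the nearer prior mean. The two error probabilities of this test sum to at least $1-o(1)$. So under one of the priors, the estimation error is at least $\Delta/4$ with probability at least $1/2-o(1)$.

Likewise, a uniformly valid CI meets the $\Delta/4$-neighborhoods of both means with probability at least $1-2\alpha-o(1)$. On that event its length is at least $\Delta/2$. By (19), $n^{\rho+\varepsilon}\Delta\to\infty$, and both assertions follow. ∎

## References

R. Berman. Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$. *Indiana Univ. Math. J.*, 58:1921–1946, 2009.

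T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790, 2012.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

W. Kong, E. Brunskill, and G. Valiant. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44:713–742, 2016.

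Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

C. Shi, W. Lu, and R. Song. Breaking the curse of nonregularity with subagging — inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.*, 21:1–67, 2020.

J. Whitehouse, Q. Chen, M. Austern, and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, revised 2026.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883, 2019.

S. Xu and X. Guo. Optimal inference of the mean outcome under optimal treatment regime. arXiv preprint, 2025.
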